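# The Sample Complexity of Offline POMDP Learning with an Unknown Belief Space Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in a partially observable Markov decision process (POMDP) is tractable when the reachable beliefs have a small covering number $\mathcal N(\cdot)$. Zhu and Lu (2026) asked whether the same geometry characterizes the sample complexity of offline learning. We answer this question for a learner with no function class, no access to beliefs, no resets, and no bound on the number of hidden states. Suppose that the data cover the target's beliefs, in the metric sense, with coefficient $C$, and that reachable beliefs with different values can be told apart within a short window. Then the minimax sample complexity of $\varepsilon$-accurate evaluation is
$$\frac{C}{\varepsilon^2}\,\mathcal N\!\Big(\frac{\varepsilon}{C}\Big),$$
up to logarithms and factors polynomial in the horizon, the alphabet sizes and the observability constants. The covering number is therefore the right measure, but at a much finer radius than in planning. For belief dimension $d$ and coverage exponent $\kappa$, the exact exponent of $1/\varepsilon$ is $(d+1)(\kappa+1)+1$. The upper bound extends to policy optimization and online learning. With finitely many hidden states and generic rewards, no observability assumption is needed.

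## 1 INTRODUCTION

Off-policy evaluation (OPE) estimates the return of a target policy $\pi_e$ from trajectories of a behavior policy $\pi_b$. In a POMDP, treating histories as states makes the coverage coefficient exponential in the horizon, which is the *curse of horizon*. Future-dependent value functions avoid this for memoryless policies, but their guarantees degrade exponentially with the policy's memory, which is the *curse of memory* (Uehara et al., 2023; Zhang and Jiang, 2024).

Zhu and Lu (2026) proposed measuring coverage on a cover of the belief space, so that histories with similar beliefs can stand in for one another. Their guarantee for Bellman error minimization requires a realizable function class that is Lipschitz in the true belief, and two independent successors of each logged history. But beliefs are computed from the dynamics, which an offline learner does not know. A class that is Lipschitz in the true belief can even give away the answer (Example 1). Their question therefore remains open in its basic form:

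*Does the metric structure of belief space determine the sample complexity of offline learning when the learner must discover that structure from the data?*

**Our Contributions.** The answer is yes, but the formula differs from the one that planning suggests. Treating the cells of an $\varepsilon$-cover as tabular states suggests $C\mathcal N(\varepsilon)/\varepsilon^2$ episodes. The correct order is $C\mathcal N(\varepsilon/C)/\varepsilon^2$.

- Theorem 2 proves the upper bound simultaneously for all covered history-dependent policies. The hidden state space may be infinite, and neither policy needs to be stable or forgetful.
- Theorem 3 proves a matching lower bound. The factors $C$ and $\varepsilon^{-2}$ and the radius $\varepsilon/C$ are jointly necessary.
- Corollary 1 gives the exact exponent in finite belief dimension. When the coverage is as large as the covering number, the exponent is $(d+1)^2+1$, although the planning exponent is linear in $d$.
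- Theorem 4 shows that our observability condition holds for arbitrary finite-state dynamics under generic rewards. Corollary 2 gives an online guarantee.

**Table 1: Comparison With Existing Guarantees**

| Result | Given to the learner | Structure | Guarantee |
|---|---|---|---|
| Zhu and Lu (2026), double sampling | Belief-Lipschitz class; resets | Stable target; metric coverage | Bound contains $\sqrt{C(\delta)\delta}$, so it does not vanish if $C(\delta)\gtrsim1/\delta$ |
| Zhang and Jiang (2025) | Finite realizable model class | Full-rank revealing; linear coverage | Polynomial in the log-size of the class |
| Cipollone et al. (2023) | Numerical parameters | Exact finite automaton; uniform distinguishability gap | Polynomial in automaton size and inverse gap |
| This paper | Numerical parameters; $\pi_b$ | Pairwise observability; metric coverage | $C\mathcal N(\varepsilon/C)/\varepsilon^2$, with matching lower bound |

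## 2 RELATED WORKS

**POMDP planning.** Hsu, Lee and Rong (2007) plan in time polynomial in the covering number, at a radius proportional to the accuracy. Zhang, Littman and Chen (2012) proposed the same quantity as a measure for model learning. Our Lemma 1 uses the belief-rounding construction of this literature.

**Curse of Horizon and Curse of Memory in OPE.** Zhang and Jiang (2025) evaluate history-dependent targets by maximum likelihood after discarding non-revealing models, as Liu et al. (2022) do online. We borrow that filtering step. Their revealing condition concerns every signed combination of hidden states, whereas ours compares only pairs of reachable beliefs. In exchange we need metric coverage, and Example 2 shows that linear coverage would not suffice. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds under history-dependent logging. We allow such logging, because our observability condition compares two histories under a common continuation policy.

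**Tools from other areas.** Our observability condition is a gap-free form of distinguishability for probabilistic automata (Ron, Singer and Tishby, 1998; Cipollone et al., 2023). Our coverage exponent is related to the transfer exponent of Kpotufe and Martinet (2021). The estimator uses the test sets of Yatracos (1985) with a multiplicative tolerance, and model-based pessimism (Uehara and Sun, 2022). The lower bound combines tabulation hashing (Pătraşcu and Thorup, 2012) with an erasure comparison (Polyanskiy and Wu, 2017). Theorem 4 adapts the embedding argument of Sauer, Yorke and Casdagli (1991). Unlike the smoothed analysis of hidden Markov models by Bhaskara et al. (2019), it places no condition on the transitions.

## 3 PRELIMINARIES

**Finite-horizon POMDP:** A POMDP $M$ has horizon $H\ge2$, a countable hidden state space $\mathcal S$, and finite sets $\mathcal A$ and $\mathcal O$ with $|\mathcal A|\ge2$. Its transition and emission kernels may depend on the step. The first observation is a fixed symbol, which can be arranged by prepending a step.

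The reward at step $h$ lies in $[0,1]$ and has conditional mean $r_h(s_h,a_h)$. By randomized rounding we replace it with a bit $y_h$ of the same mean. A history is $\tau_h=(a_1,o_2,\dots,a_{h-1},o_h)$. As in Zhu and Lu (2026), policies read histories but not past rewards. We write $J_M(\pi)$ for the expected return and $d_h^\pi$ for the law of $\tau_h$.

**Offline Data:** We observe $n$ independent episodes from a known, possibly history-dependent policy $\pi_b$. Let $P_t^M$ be the law of $(\tau_t,a_t,y_t)$ under $\pi_b$, and let $\widehat P_t$ be its empirical version.

**Belief Space:** The belief $b(\tau_h)$ is the law of $s_h$ given $\tau_h$. The set of reachable beliefs at step $h$ is $\mathcal B_h$. We treat an impossible observation as if it were a fixed possible one, so every history has a belief in $\mathcal B_h$. Let $\mathcal N(\delta)$ be the largest, over $h$, of the number of closed $\ell_1$-balls of radius $\delta$, centered in $\mathcal B_h$, needed to cover $\mathcal B_h$.

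**Other Notations:** A *continuation policy* at step $h$ reads only the actions and observations that follow $\tau_h$. The continuation of $\pi$ after $\tau$ is $\pi|\tau$.

Start $M$ at step $h$ from $b(\tau)$ and run a continuation $\pi$. We write $V_M^\pi(\tau)$ for the expected remaining reward, and $M_t^\pi(\cdot|\tau)$ for the law of $(a_h,o_{h+1},\dots,o_t,a_t,y_t)$. The mean reward and next-observation law after action $a$ are $r_M(\tau,a)$ and $p_M(\cdot|\tau,a)$.

## 4 UNIFIED ANALYSIS OVERVIEW

This section states the assumptions and the matching bounds. The proofs are in Appendices A–C.

**Coverage in the Belief Metric:** We allow the target's beliefs to be moved a short distance before they are compared with the data.

**Definition 1.** $C_\pi(\rho)$ is the least $C$ such that, for every $h$, there is a random pair of histories $(\tau,\tau')$ with
$$\tau\sim d_h^\pi,\qquad \mathrm{Law}(\tau')\le C\,d_h^{\pi_b},\qquad \mathbb E\|b(\tau)-b(\tau')\|_1\le\rho .$$

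Partition $\mathcal B_h$ into cells of diameter at most $\rho$, and draw $\tau'$ from $d_h^{\pi_b}$ conditioned on the cell of $\tau$. This shows that $C_\pi(\rho)$ is at most the largest ratio of cell probabilities. That ratio is the coverage of Zhu and Lu (2026), computed with true occupancies.

**Observability Condition:** For models $M,G$ and histories $\tau,\tau'$ at step $h$, define
$$D_k(M,\tau;G,\tau')=\sum_{t=h}^{\min(h+k,H)}\ \sup_\pi\big\|M_t^\pi(\cdot|\tau)-G_t^\pi(\cdot|\tau')\big\|_1 .$$
This is a pseudometric on model–history pairs. Each law is the image of a belief under a Markov kernel. Hence, when $G=M$, each summand is at most $\|b(\tau)-b(\tau')\|_1$.

**Assumption 1 (Action Coverage).** $\pi_b(a|\tau)\ge\mu>0$ for all $a,\tau$.

**Assumption 2 (Pairwise Observability).** There are $m\ge0$, $L\ge1$ and $\zeta\ge0$ such that, for all histories $\tau,\tau'$ of equal length and all continuations $\pi$,
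$$|V_M^\pi(\tau)-V_M^\pi(\tau')|\le L\,D_m(M,\tau;M,\tau')+\zeta .$$

**Remark 1.** The usual revealing condition asks for an $m$-step experiment whose outcome matrix $U$ satisfies $\|v\|_1\le c\|Uv\|_1$ for every $v\in\mathbb R^{\mathcal S}$. Taking $v$ to be the difference of two predicted state laws gives Assumption 2 with $L=1+cH$ and $\zeta=0$. That condition forces $|\mathcal S|\le(|\mathcal A||\mathcal O|)^m$. Assumption 2 places no such restriction.

Throughout, put
$$K=H(H+3L)(m+2),\qquad B=2\mu^{-(m+2)} .$$

### 4.1 Unified Analysis In a Nutshell

We first transfer accuracy on the logged law to the target policy. Next we approximate every candidate POMDP by a member of a fixed finite family. Finally, we use that family to build statistical tests.

**Theorem 1 (Meta-theorem).** *Let Assumption 1 hold. Let $M$ be the true POMDP and let $G$ be any POMDP satisfying Assumption 2. Suppose that, for every $t$,*
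$$\sum_x\Big(|P_t^M(x)-P_t^G(x)|-\lambda P_t^M(x)\Big)_+\le\beta. \tag{1}$$
*Then, for every policy $\pi$ and every $\rho\ge0$,*
$$|J_G(\pi)-J_M(\pi)|\le K\big[\rho+B\big(\lambda+C_\pi(\rho)\,\beta\big)\big]+H\zeta .$$

Coverage is needed only in $M$. It amplifies the additive error $\beta$ but not the multiplicative error $\lambda$. This distinction gives the sharp rate, and it is lost if the fit is measured by total variation alone.

**Lemma 1 (Finite abstraction).** *For $N\ge1$ and $0<\delta\le1$, there is a finite family $\mathcal G$ of models with*
$$\log|\mathcal G|\le 2HN|\mathcal A||\mathcal O|\log(4N|\mathcal O|/\delta)$$
*such that every POMDP $M$ with $\mathcal N(\delta)\le N$ has some $M_0\in\mathcal G$ satisfying $\max_t\|P_t^M-P_t^{M_0}\|_1\le2H\delta$.*

**Algorithm.** Fix a tolerance $\gamma\le1/3$ and a failure probability $\eta$. Let $\ell=\log(2H|\mathcal G|^2/\eta)$. The test sets at step $t$ are
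$$E=\{x:P_t^{G_1}(x)>(1+3\gamma)P_t^{G_2}(x)\},\qquad G_1,G_2\in\mathcal G .$$
Let $\mathcal C$ consist of all POMDPs $G$ that satisfy Assumption 2, have $\mathcal N(\delta)\le N$, and obey
$$|\widehat P_t(E)-P_t^G(E)|\le\gamma P_t^G(E)+\frac{\ell}{\gamma n}\quad\text{for all }t\text{ and all test sets }E. \tag{2}$$
For evaluation, return $\widehat J=J_G$ for any $G\in\mathcal C$. For optimization, return a policy $\widehat\pi$ that maximizes $\inf_{G\in\mathcal C}J_G(\pi)$.

**Lemma 2.** *Suppose that $M$ satisfies Assumption 2 and $\mathcal N(\delta)\le N$. With probability at least $1-\eta$, we have $M\in\mathcal C$, and every $G\in\mathcal C$ satisfies (1) with $\lambda=3\gamma$ and $\beta=24H\delta+6\ell/(\gamma n)$.*

**Theorem 2 (Finite sample guarantee).** *Let $0<\varepsilon\le1$ and $C\ge1$. Let Assumptions 1 and 2 hold with $\zeta\le\varepsilon/(4H)$. Set*
$$\rho=\frac{\varepsilon}{8K},\qquad\gamma=\frac{\varepsilon}{8KB},\qquad\delta=\frac{\varepsilon}{192\,KBH\,C},$$
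*and let $N\ge\mathcal N(\delta)$. Suppose that*
$$n\ge384K^2B^2\,\frac{C}{\varepsilon^2}\Big(4HN|\mathcal A||\mathcal O|\log\frac{4N|\mathcal O|}{\delta}+\log\frac{2H}{\eta}\Big).$$
*Then, with probability at least $1-\eta$, every policy $\pi$ with $C_\pi(\rho)\le C$ satisfies*
$$\sup_{G\in\mathcal C}|J_G(\pi)-J_M(\pi)|\le\varepsilon\qquad\text{and}\qquad J_M(\widehat\pi)\ge J_M(\pi)-\varepsilon .$$
*If a bound $|\mathcal S|\le S$ is known, the same holds with $N$ replaced by $S^2$, up to an absolute constant.*

### 4.2 Why Is the Radius $\varepsilon/C$?

The data may cover the target only through an event of probability $1/C$. Conditioning on that event can magnify belief differences by a factor $C$. Differences that have size $\varepsilon$ afterwards may thus have size only $\varepsilon/C$ beforehand, and the learner must model them at that size. The next theorem shows that no estimator avoids this cost.

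**Theorem 3 (Lower bound).** *Let $0<\varepsilon\le1/20$, $0<p\le1/2$, and $N=2^w$ for an integer $w\ge1$. There are a target $\pi_e$ and a finite family of POMDPs with two actions, $2w+7$ observations and horizon*
$$H=w(w+4)+\lceil\log_2(N/p)\rceil+2,$$
*such that, under uniform logging, every member satisfies:*

1. *Assumption 2 holds with $m=1$, $L=H^2$ and $\zeta=0$.*
2. *$\mathcal N(\delta)\le2w+7$ for $\delta\ge20p\varepsilon$, and $\mathcal N(\delta)\le2N+2w+7$ for all $\delta$.*
3. *$C_{\pi_e}(0)\le8H/p$ and $C_{\pi_e}(10\varepsilon)\le16H$.*

*If $n\le N/(3200\,p\,\varepsilon^2)$, every estimator has error greater than $\varepsilon$ with probability greater than $1/4$ on some member.*

With $C=8H/p$, the lower bound is $\Omega(CN/(H\varepsilon^2))$. The additional beliefs appear only below a radius of order $H\varepsilon/C$. Since $H$ is polylogarithmic in $N$ and $C$, this matches Theorem 2 up to polylogarithmic factors in both the multiplier and the radius.

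The next two examples show that neither observability nor metric coverage can be dropped. Both use uniform logging and no observations.

**Example 1 (No observability).** The state is a sign, initially $\theta$. The actions are *keep*, *set* $+$ and *set* $-$. The only reward is $(1+s_H)/2$, and the target always keeps. Here $\mathcal N(0)=2$ and $C_{\pi_e}(0)\le3$. An episode depends on $\theta$ only if its first $H-1$ actions are *keep*, so $\Omega(3^H)$ episodes are needed. Only one of the two candidate value functions is Lipschitz in the true belief.

**Example 2 (Linear coverage only).** There are three states, with initial law either $(\frac34,0,\frac14)$ or $(\frac12,\frac12,0)$. Before step $H$, *keep* preserves the state and pays nothing. The action *set* $i$ pays a Bernoulli reward of mean $(s-1)/2$ and moves to state $i$. The final reward is $\mathbf 1\{s_H=2\}$.

The four reachable beliefs give mean rewards $\frac14,0,\frac12,1$ under *set*, so Assumption 2 holds with $m=0$, $L=2H$ and $\zeta=0$. Also $\mathbb E_{\pi_b}[bb^\top]\succeq I/4$ for $h\ge2$. Yet the value of always keeping is $0$ in one model and $1/2$ in the other, and distinguishing them takes $\Omega(4^H)$ episodes.

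## 5 EXAMPLES OF APPLICATION

We apply the two bounds in three settings. The proofs are in Appendix D.

### 5.1 Belief Spaces of Finite Dimension

Fix $d,\kappa\ge0$. Consider the instances that satisfy Assumptions 1 and 2 with $\zeta=0$, have $H,L,|\mathcal O|,\mu^{-(m+2)}\le\Lambda$, and obey
$$\mathcal N(\delta)\le\Lambda\delta^{-d},\qquad C_{\pi_e}(\delta)\le\Lambda\delta^{-\kappa}\qquad(0<\delta\le1).$$
Let $n^\star(\varepsilon)$ be the minimax sample size for error at most $\varepsilon$ with probability at least $3/4$.

**Corollary 1 (Exact exponent).** *If $\log^5(1/\varepsilon)\le\Lambda\le\varepsilon^{-o(1)}$ as $\varepsilon\to0$, then*
$$n^\star(\varepsilon)=\varepsilon^{-(d+1)(\kappa+1)-1+o(1)} .$$

**Remark 2.** The tabular count $C\mathcal N(\varepsilon)/\varepsilon^2$ has exponent $d+\kappa+2$. The true exponent is larger by exactly $d\kappa$. Zhu and Lu (2026) associate the most exploratory data distribution with coverage of the order of the covering number. This is the case $\kappa=d$, where the exponent is $(d+1)^2+1$. Some growth of $\Lambda$ is necessary, since importance sampling has a root-$n$ rate at fixed $H$ and $\mu$.

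### 5.2 Generic Rewards

Beliefs and coverage do not depend on the rewards. Generic rewards therefore provide independent measurements of a fixed belief space.

**Theorem 4.** *Fix arbitrary dynamics with $S$ hidden states, and let Assumption 1 hold. Let the means $r_h(s,a)\in[0,1]$ be independent, with densities at most $1/\sigma$. Set*
$$L=1+\frac{2SH}{\sigma\mu},\qquad\xi=\frac{\varepsilon}{16LH^2},$$
*and let $m\ge0$ be the least integer with $\mu^{m+1}H\mathcal N(\xi)^2\le\eta$. With probability at least $1-\eta$, Assumption 2 holds with $\zeta=\varepsilon/(4H)$. Consequently,*
$$\widetilde O\Big(\mathrm{poly}(S,|\mathcal O|,H,1/\mu,1/\sigma,1/\eta)\cdot\mathcal N(\xi)^4\cdot C/\varepsilon^2\Big)$$
*episodes give the conclusions of Theorem 2 with probability at least $1-2\eta$.*

Thus, under generic rewards, a polynomial covering number and polynomial metric coverage suffice by themselves.

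### 5.3 Online Learning

**Corollary 2.** *Let Assumption 2 hold with $\zeta\le\varepsilon/(4H)$. Set $\mu=1/(H|\mathcal A|)$, $\rho=\varepsilon/(8K)$, $N_0=\mathcal N(\rho/4)$ and $C=34HN_0^2/\rho$. Let $n$ be the sample size of Theorem 2 with failure probability $\eta/(HN_0+1)$. An online learner finds a $4\varepsilon$-optimal policy with probability at least $1-\eta$ using at most $(HN_0+1)n$ episodes.*

This bound involves neither the number of hidden states nor the rank of the process.

## A THE UNIFIED ANALYSIS

For numbers $u,u'\ge0$ and probability vectors $F,F'$,
$$u\|F-F'\|_1\le\|uF-u'F'\|_1+|u-u'|\le2\|uF-u'F'\|_1. \tag{3}$$
The next lemma is a two-model analogue of Lemma 1 of Zhu and Lu (2026).

**Lemma 3.** *For histories $\tau,\tau'$ at a step $h<H$ and any action $a$,*
$$\sum_op_M(o|\tau,a)\,D_m(M,\tau ao;G,\tau'ao)\le2D_{m+1}(M,\tau;G,\tau').$$

*Proof.* Fix $t$ in the window. For each $o$, choose a continuation that attains the $t$-th supremum on the left. Consider the policy that plays $a$, observes $o$, and follows the chosen continuation. Apply (3) with $u=p_M(o|\tau,a)$ and $u'=p_G(o|\tau',a)$, and sum over $o$. The result is at most twice the $t$-th supremum on the right. Now sum over $t$. ∎

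**Proof of Theorem 1.** Write $C=C_\pi(\rho)$ and run $\pi$ in $M$. For each $h$, use fresh randomness to draw a substitute $\tau_h'$ given $\tau_h$, according to the coupling in Definition 1. Put
$$\Delta_h=D_{m+1}(M,\tau_h;G,\tau_h').$$

*Step 1: the substitutes are locally accurate.* Fix $h\le t\le\min(h+m+1,H)$ and a history $\tau$ with $d_h^{\pi_b}(\tau)>0$. Let $F_\tau^M$ and $F_\tau^G$ be the laws of $(a_h,\dots,y_t)$ under the continuation $\pi_b|\tau$. Let $\beta(\tau)$ be the part of the sum in (1) over outcomes that extend $\tau$. By (3),
$$d_h^{\pi_b}(\tau)\,\|F_\tau^M-F_\tau^G\|_1\le2\lambda\,d_h^{\pi_b}(\tau)+2\beta(\tau).$$
The law of $\tau_h'$ is at most $Cd_h^{\pi_b}$, so
$$\mathbb E\|F^M_{\tau_h'}-F^G_{\tau_h'}\|_1\le2(\lambda+C\beta).$$

The probability of an outcome is a policy factor, common to both models, times an environment factor. The window contains at most $m+2$ actions. Replacing $\pi_b|\tau$ with any other continuation therefore multiplies the distance by at most $\mu^{-(m+2)}$. Sum over $t$ and use the triangle inequality through $(M,\tau_h')$ to get
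$$\mathbb E\Delta_h\le(m+2)\big[\rho+B(\lambda+C\beta)\big]. \tag{4}$$

*Step 2: telescoping.* Define
$$U_h=V_G^{\pi|\tau_h}(\tau_h'),\qquad\widetilde U_{h+1}=V_G^{\pi|\tau_{h+1}}(\tau_h'a_ho_{h+1}),$$
with $U_{H+1}=\widetilde U_{H+1}=0$. The policy keeps its true history, and only the model's history is replaced. There is just one history at step 1, so $U_1=J_G(\pi)$.

The Bellman equation in $G$ reads
$$U_h=\sum_a\pi(a|\tau_h)\Big[r_G(\tau_h',a)+\sum_op_G(o|\tau_h',a)\,V_G^{\pi|\tau_hao}(\tau_h'ao)\Big].$$
Replace $r_G(\tau_h',a)$ and $p_G(\cdot|\tau_h',a)$ with $r_M(\tau_h,a)$ and $p_M(\cdot|\tau_h,a)$. This changes the right side by at most $H\Delta_h$. Hence
$$|\mathbb EU_h-\mathbb Ey_h-\mathbb E\widetilde U_{h+1}|\le H\,\mathbb E\Delta_h .$$

For $h<H$, the values $\widetilde U_{h+1}$ and $U_{h+1}$ use the same continuation in $G$. Apply Assumption 2 in $G$, and then the triangle inequality through $(M,\tau_{h+1})$:
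$$|\widetilde U_{h+1}-U_{h+1}|\le L\big[D_m(M,\tau_{h+1};G,\tau_h'a_ho_{h+1})+\Delta_{h+1}\big]+\zeta .$$
By Lemma 3, the right side has expectation at most $L(2\mathbb E\Delta_h+\mathbb E\Delta_{h+1})+\zeta$. Summing over $h$ gives
$$|J_G(\pi)-J_M(\pi)|\le(H+3L)\sum_h\mathbb E\Delta_h+H\zeta .$$
Inequality (4) completes the proof. ∎

## B ABSTRACTION UNDER COVERING

**Proof of Lemma 1.** Let $Q=\lceil2|\mathcal O|/\delta\rceil$. A member of $\mathcal G$ is a machine with $N$ states per step and a fixed initial state. For each step, state and action, it specifies a reward probability, an observation law, and a next state for each observation. All probabilities are multiples of $1/Q$. There are at most $(N(Q+1))^{2|\mathcal O|}$ choices for each such triple, and $Q+1\le4|\mathcal O|/\delta$. This gives the size bound.

Given $M$, take the centers of a $\delta$-cover of $\mathcal B_h$ as the states at step $h$. At center $q$ and action $a$, round the true laws of the reward bit and of the next observation, each with $\ell_1$-error at most $\delta$. After observing $o$, move to a center within $\delta$ of the Bayes update of $q$.

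Fix $t$. Let $e_h$ be the largest $\ell_1$-distance between the laws of $(a_h,\dots,y_t)$ in $M$ and in the machine, over all starting centers and all continuations. Then $e_t\le\delta$. For $h<t$ we have $e_h\le2\delta+e_{h+1}$, since rounding the observation law costs $\delta$ and moving to the next center costs $\delta$. Thus $e_1\le2H\delta$. ∎

**Proof of Lemma 2.** Put $u=\ell/(\gamma n)$. For a fixed test set, Bernstein's inequality gives, with probability at least $1-2e^{-\ell}$,
$$|\widehat P_t(E)-P_t^M(E)|\le\sqrt{2P_t^M(E)\ell/n}+\frac{2\ell}{3n}\le\gamma P_t^M(E)+u .$$
A union bound over the $H|\mathcal G|^2$ tests shows that $M\in\mathcal C$ with probability at least $1-\eta$.

Let $P,P'$ be the step-$t$ laws of two members of $\mathcal C$, and put $c=1+3\gamma\le2$. By (2), every test set satisfies $(1-\gamma)P(E)\le(1+\gamma)P'(E)+2u$. Hence
$$P(E)\le cP'(E)+3u .$$
Let $P_0,P_0'$ be the approximations from Lemma 1, and take the test set $E=\{P_0>cP_0'\}$. Then
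$$\sum_x(P-cP')_+\le P_0(E)-cP_0'(E)+6H\delta\le P(E)-cP'(E)+12H\delta\le3u+12H\delta .$$
The same bound holds with $P$ and $P'$ exchanged. Pointwise,
$$(|P-P'|-3\gamma P)_+\le(P-cP')_+ +(P'-cP)_+ .$$
Summing over $x$ with $P=P_t^M$ proves (1). ∎

**Proof of Theorem 2.** The hypothesis gives $n\ge384K^2B^2C\ell/\varepsilon^2$. On the event of Lemma 2, Theorem 1 bounds the error of every $G\in\mathcal C$ on every covered $\pi$ by
$$K\rho+3KB\gamma+24KBCH\delta+\frac{6KBC\ell}{\gamma n}+H\zeta\le\Big(\frac18+\frac38+\frac18+\frac18+\frac14\Big)\varepsilon=\varepsilon .$$
Since $M\in\mathcal C$,
$$J_M(\widehat\pi)\ge\inf_{G\in\mathcal C}J_G(\widehat\pi)\ge\inf_{G\in\mathcal C}J_G(\pi)\ge J_M(\pi)-\varepsilon .$$

If $|\mathcal S|\le S$ is known, use this constraint in place of the covering constraint in $\mathcal C$. Form $\mathcal G$ by rounding the initial law and every transition, emission and reward law to $\ell_1$-accuracy $\delta/2$. The approximation property of Lemma 1 still holds, and $\log|\mathcal G|=O(HS^2|\mathcal A||\mathcal O|\log(4S|\mathcal O|/\delta))$. The rest of the proof is unchanged. ∎

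## C THE LOWER BOUND

**Proof of Theorem 3.** Put
$$\alpha=10\varepsilon,\qquad k=w+4,\qquad g=kw+1,\qquad T=\lceil\log_2(N/p)\rceil,$$
so that $H=g+T+1$. The actions are $\pm1$. An instance is indexed by a sign $\theta$ and tables $u_1,\dots,u_k:\{\pm1\}^w\to\{\pm1\}$. Every state emits a deterministic label. The state *done* is absorbing and has its own label.

**Construction, steps $1,\dots,g$.** Three kinds of states share the label *quiet*: an *idle* state, a *blank* state, and *registers* $(x_0,\dots,x_w)\in\{\pm1\}^{w+1}$. The initial state is idle with probability $1-p$, blank with probability $p(1-\alpha)$, and the all-plus register with probability $p\alpha$.

At each of these steps, a blank or register state *leaks* with probability $1/H$. It then moves to a state labeled $(j,v)$, and from there to done. The index $j$ is uniform on $\{0,\dots,w\}$. The value $v$ is $x_j$ for a register and a fair sign for the blank.

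Suppose that there is no leak at step $h=(j-1)w+l\le kw$, where $1\le l\le w$. Idle and blank states stay as they are. A register sets $x_l\leftarrow a_h$. If $l=w$, it then also sets $x_0\leftarrow x_0\,u_j(x_1,\dots,x_w)$. Writing $i_j$ for the $j$-th block of $w$ actions, we have $x_0=u_1(i_1)\cdots u_j(i_j)$ after block $j$.

If there is no leak at step $g$, the state becomes a pair (position, sign), labeled by its position:

- A register moves to $(\mathrm{wait}_A,\ x_0a_g)$.
- The blank moves to $\mathrm{wait}_A$ with a fair sign.
- The idle state moves, with equal probabilities, to $\mathrm{wait}_B$ with a fair sign or to *track* with a sign of mean $\alpha$.

**Construction, steps $g+1,\dots,H$.** Whatever the action, a waiting state moves to the track with probability $1/H$ and otherwise stays, keeping its sign in both cases. On the track, action $+1$ stays. Action $-1$ pays $(1+x)/2$, where $x$ is the sign, and moves to done. On the transition into step $H$, every sign is multiplied by $\theta$. All other rewards are zero.

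The target plays uniformly through step $g$, then plays $+1$, and finally plays $-1$ at step $H$. The signs in both waiting positions are symmetric, because $a_g$ is uniform. Hence
$$J(\pi_e)=J_0+\theta\alpha(1-p)/4,$$
where $J_0$ does not depend on the instance. Since $\alpha(1-p)/4>\varepsilon$, an $\varepsilon$-accurate estimate determines $\theta$.

**Covering number.** At a given step, all quiet beliefs put the same weights on idle and blank. They put the remaining weight $q_h\le p\alpha$ on one register, which is determined by the actions. There are at most $2N$ such beliefs, all within $2p\alpha=20p\varepsilon$ of each other.

The other beliefs are the $2w+2$ leak states, done, and positions with sign mean in $\{0,\pm\alpha\}$. There are at most $2w+3$ of these at steps $h\le g$, at most $2w+7$ at step $g+1$, and at most $7$ later. This proves item 2.

**Observability.** All values lie in $[0,1]$. At step $H$ they are immediate rewards, so their differences are at most $D_1$. For $h<H$, group the leak states with done, since all of these have value zero. Three cases remain.

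- Two beliefs whose labels still differ have next-label laws at distance at least $1$ under action $+1$.
- Two distinct quiet beliefs differ in value by at most $q_h$. Their registers differ in some coordinate, so their next-label laws differ by at least $2q_h/(H(w+1))$.
- Two beliefs at the same position, with sign means $z,z'$, differ in value by at most $|z-z'|/2$. Playing $-1$ at this step and the next shows that $D_1\ge|z-z'|/H$.

Since $w+1\le H$, item 1 follows.

**Coverage.** Through step $g+1$, the target and the logger induce the same history law. At later steps, every belief off the track is at least as likely under the logger as under the target.

Consider logged episodes that have just entered the track, and recall that $(1-1/H)^H\ge1/4$. Those coming from $\mathrm{wait}_B$ give probability at least $1/(16H)$ to the track belief of mean $0$. Those coming from $\mathrm{wait}_A$ give probability at least $p/(8H)$ to each track belief of mean $\pm\alpha$. Matching beliefs exactly gives $C_{\pi_e}(0)\le8H/p$. Sending every track belief to the one of mean $0$ moves it by at most $\alpha$, which gives $C_{\pi_e}(\alpha)\le16H$. This proves item 3.

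**Information.** Draw $\theta$ and all table entries independently and uniformly. For every episode, let $Z$ record whether it started idle, all its actions, and all its labels except the value of a leak of coordinate $0$. Then $Z$ is independent of $(\theta,u)$.

Given $Z$, at most one sign remains to be observed in each episode, through either a leak or a reward. Signs coming from $\mathrm{wait}_B$ are independent fair coins and can be discarded. Every other sign equals $\chi$ times independent sign noise of mean $\alpha$. Up to a sign known from $Z$, the monomial $\chi$ is:

- $u_1(i_1)\cdots u_j(i_j)$, for a leak after $j$ complete blocks;
- $u_1(i_1)\cdots u_k(i_k)$, for a reward reached through $\mathrm{wait}_A$, multiplied by $\theta$ if it is collected at step $H$;
- $1$, for a reward in an episode that went directly to the track, multiplied by $\theta$ if it is collected at step $H$.

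We use the strong data-processing inequality of Ahlswede and Gács (1976): if $U\to X\to Y$ is a Markov chain and $Y$ is the sign $X$ times independent sign noise of mean $\alpha$, then $I(U;Y)\le\alpha^2I(U;X)$. Apply it to one episode at a time, conditionally on $Z$ and all other outputs. It shows that the information about $\theta$ can only increase if each noisy sign is replaced by an erasure channel that reveals $\chi$ with probability $\alpha^2$ (Polyanskiy and Wu, 2017). Accordingly, mark each episode as *kept* independently with probability $\alpha^2$.

Let $W$ be the set of kept episodes that did not start idle. By hypothesis, $n\le N/(32p\alpha^2)$. Consider three bad events.

1. $|W|>N/2$. By Markov's inequality, this has probability at most $1/16$.
2. Some kept episode goes directly to the track and stays there until step $H$. This has probability at most $n\alpha^22^{-T}\le1/32$.
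3. $|W|\le N/2$, and some episode in $W$ has, for every $j$, the same block $i_j$ as some other episode in $W$. The blocks are independent, uniform, and independent of $W$. So this has probability at most $(N/2)2^{-k}=1/32$.

Outside these events, every revealed monomial containing $\theta$ also contains a table entry that occurs in no other revealed monomial. Flip $\theta$ together with one such entry for each of these monomials. This bijection preserves all revealed values, so those values are independent of $\theta$.

The bad events depend only on $Z$ and the marks, and have total probability at most $1/8$. Thus the data contain at most $1/8$ bit of information about $\theta$. The binary entropy of $1/4$ is less than $7/8$. By Fano's inequality, every guess of $\theta$ is wrong with probability greater than $1/4$. ∎

## D PROOFS FOR THE APPLICATIONS

**Proof of Corollary 1.** Apply Theorem 2 with $C=\Lambda\rho^{-\kappa}$. Up to powers of $\Lambda$, we have $C\asymp\varepsilon^{-\kappa}$, $\delta\asymp\varepsilon^{\kappa+1}$ and $N\asymp\varepsilon^{-d(\kappa+1)}$. The resulting exponent is $\kappa+2+d(\kappa+1)=(d+1)(\kappa+1)+1$.

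For the lower bound, put $\alpha=10\varepsilon$ and $p=\alpha^\kappa/2$. Let $N$ be the power of two in $(\alpha^{-d(\kappa+1)},2\alpha^{-d(\kappa+1)}]$. Then $H=O(\log^2(1/\varepsilon))$ and $20p\varepsilon=\alpha^{\kappa+1}$. Items 2 and 3 of Theorem 3 give, for all $0<\delta\le1$,
$$\mathcal N(\delta)\le(2w+11)\,\delta^{-d},\qquad C_{\pi_e}(\delta)\le16H\,\delta^{-\kappa}.$$
For small $\varepsilon$, these instances belong to the class. They require more than $N/(32p\alpha^2)\ge\alpha^{-d(\kappa+1)-\kappa-2}/16$ episodes. ∎

**Proof of Theorem 4.** Fix a $\xi$-cover of each $\mathcal B_h$. These covers do not depend on the rewards. Consider two centers at step $h$, and write $D$ for their distance $D_m$. Rewards through step $h+m$ contribute at most $D$ to any value difference. If $h+m\ge H$, there are no further rewards.

Otherwise, let $\omega_t=(a_h,o_{h+1},\dots,o_t)$. Let $X$ be the maximum, over continuations, of the $\ell_1$-distance between the two laws of $(\omega_{h+m},s_{h+m})$. Every value difference is at most $D+HX$, and $X$ does not depend on the rewards.

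Assume $X>0$ and fix a maximizing continuation. Let $v_t(\omega,s)$ be the difference between the two laws of $(\omega_t,s_t)$. By data processing, $\|v_t\|_1\ge X$ for $h\le t\le h+m$. Choose $s_t^*$ with $\sum_\omega|v_t(\omega,s_t^*)|\ge X/S$. Fix an action $a$ and set
$$Y_t=\sum_{\omega,s}\operatorname{sign}\big(v_t(\omega,s_t^*)\big)\,v_t(\omega,s)\,r_t(s,a).$$
This is a difference of expectations of a function of $(\omega_t,y_t)$ bounded by one, under the continuation modified to play $a$ at step $t$. Hence $|Y_t|\le D$.

The variables $Y_t$ are independent, and each has density at most $S/(\sigma X)$. Therefore
$$\Pr\Big(D\le\frac{\mu\sigma X}{2S}\Big)\le\mu^{m+1}.$$
Outside this event, $D+HX\le LD$. A union bound over at most $H\mathcal N(\xi)^2$ pairs handles all centers. Passing from centers to arbitrary beliefs costs at most $2H\xi+2LH\xi\le\varepsilon/(4H)$.

Finally, the minimality of $m$ gives $B\le2H\mathcal N(\xi)^2/(\eta\mu^2)$. Apply the finite-state form of Theorem 2, using $|\mathcal A|\le1/\mu$. ∎

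**Proof of Corollary 2.** Start with any policy $\pi_0$. In round $j\ge1$, collect $n$ episodes as follows. For each episode, choose $i<j$ uniformly and run $\pi_i$, replacing each action with a uniform one with probability $1/H$. This is equivalent to a known history-dependent logger that satisfies Assumption 1 and $d_h^{\pi_b}\ge d_h^{\pi_i}/(4j)$.

Form $\mathcal C$ from these episodes. If two members disagree by more than $2\varepsilon$ on some policy, call that policy $\pi_j$ and continue. Otherwise, return an optimal policy of any member. It is $4\varepsilon$-optimal whenever $M\in\mathcal C$.

For the analysis, partition each $\mathcal B_h$ into at most $N_0$ cells of diameter at most $\rho/2$. Call a cell *visited* if some earlier policy gives it probability at least $\rho/(4N_0)$.

Suppose that $\pi$ gives every unvisited cell less than this probability. Couple its histories in visited cells to logged histories in the same cell, and couple the rest to independent logged histories. The expected distance is at most $\rho/2+2(\rho/4)=\rho$. The density ratio is at most $16jN_0/\rho+1$, which is at most $C$ for $j\le HN_0+1$. By Theorem 2, such a policy cannot cause a disagreement.

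Hence every round that continues adds a visited cell. There are at most $HN_0$ cells, and a union bound over the rounds completes the proof. ∎

## E LIMITATIONS

The results are statistical. The estimator searches over an exponentially large family of machines and over all admissible models, and we make no claim of computational efficiency. It needs the logging policy and valid bounds on the covering number and the observability parameters.

The bounds are sharp in coverage, covering number and accuracy. We have not optimized the factors in $H$, $L$ and $\mu^{-m}$, which also enter the radius. Observation spaces are finite. Theorem 4 perturbs the rewards independently at different steps, so it does not cover a single generic reward function shared by all steps.
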